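\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\ro}{\mathrm{o}}

\begin{document}

\title{Safe active learning for predictive control with fully unknown recurrent neural networks and rate-optimal total exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
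A learning-based model predictive controller (MPC) has to excite an uncertain plant without violating its constraints, and it should eventually stop doing so. Boca de Giuli et al.\ study this problem for a recurrent neural network (RNN) whose last layer is the only unknown. We treat the case in which all weights and the hidden state are unknown, only a noisy output is measured, and the plant may differ from every network in the class by a small amount. For analytic, incrementally stable networks, we give an algorithm with \textit{(i)} recursive feasibility, \textit{(ii)} safety, \textit{(iii)} $O(\epsilon^{-2}\log(1/\delta))$ exploration steps over the entire infinite run, and \textit{(iv)} $O(\epsilon)$-optimal plans at all other steps, with probability $1-\delta$. The rate is optimal in $\epsilon$ and $\delta$. Neither identifiability nor connectedness of the safe set is assumed. For last-layer learning, we bound the total exploration without any stability assumption. A counterexample shows that analyticity cannot simply be dropped, and that the termination claim of the earlier theorem needs an additional hypothesis.
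\end{abstract}

\section{Introduction}
Recurrent neural networks (RNNs) are a common choice of prediction model in model predictive control (MPC). A network trained offline is rarely accurate wherever the controller needs it, so it must be refined from closed-loop data. The experiments that produce these data have to be safe, and the time spent on them is lost to the control task. Adapting only the last layer makes the problem linear, but presumes that offline training has found the recurrent dynamics exactly. The objective of this work is to remove that presumption and to determine how much exploration is needed in total.

\subsection{Related work}
Our starting point is Theorem~1 of Boca de Giuli et al.~\cite{boca}, which builds on the Bayesian last-layer method of~\cite{lew}. The state dynamics are known, the state is accessible, and the controller explores whenever a pessimistic and an optimistic MPC cost are far apart. The theorem asserts recursive feasibility, safety, termination of each exploration phase, and near-optimality among all plans that are safe with margin $2\epsilon$. It states no rate and does not bound the number of phases.

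The switching rule comes from~\cite{sagedynx}, which extends the safe exploration of unknown constraints in~\cite{sagempc} to unknown dynamics. That work uses Gaussian processes, measures the full state, and compares with the safe policies connected to the known ones. GoSafe~\cite{gosafe} can reach disconnected safe policies in repeated experiments, by monitoring the state and triggering backup policies.

In system identification, random inputs are known to excite analytic systems that are linear in their parameters and have a measured state~\cite{musavi}. For nonlinear parametrisations, the guarantees of~\cite{lee} require a measured state, identifiability, and a positive definite Fisher information. The last two conditions fail for a network with a redundant neuron. Without identifiability, finitely many exact experiments determine the behaviour of an analytic system~\cite{sontag}, but this gives no error bound under noise. To obtain one, we use Bautin's idea of studying the ideal generated by a family of analytic functions of the parameters, as developed for Bernstein-type inequalities in~\cite{roytwarf,yomdin}.

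\subsection{Main contribution}
We improve \cite[Theorem~1]{boca} in the following ways.
\begin{enumerate}
\item \textit{Fully unknown networks with rate-optimal total exploration}: Theorem~\ref{th:1} gives all four guarantees when every weight and the hidden state are unknown and the model class is only approximately correct. All exploration phases together last $O(\epsilon^{-2}\log(1/\delta))$ steps, which is optimal by Proposition~\ref{pr:lower}. The benchmark includes disconnected safe plans. Corollary~\ref{co:1} bounds the cost actually incurred, against a benchmark with no terminal constraint.
\item \textit{Finite total exploration for last-layer learning}: Theorem~\ref{th:2} keeps the setting, terminal sets, and benchmark of~\cite{boca}. For analytic networks, stable or not, it bounds the total exploration by a polynomial in $1/\epsilon$ and $\log(1/\delta)$.
\item \textit{Need for an additional hypothesis}: Proposition~\ref{pr:counter} gives a non-analytic network that meets the assumptions of~\cite{boca} and on which no safe controller approaches the optimum.
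\end{enumerate}
Both theorems assume analytic activations, such as the sigmoid and $\tanh$, and a compact invariant state set. Theorem~\ref{th:1} also assumes incremental stability and uses a constant terminal input. The constants in the exploration bounds are not explicit and may be very large, although the algorithms do not use them. All optimisation problems are assumed to be solved globally. They are harder than those of~\cite{boca}, and we make no claim of computational efficiency.

\subsection{Paper outline}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:learning} shows how small safe inputs reveal the whole input-output behaviour. Section~\ref{sec:goal} presents the algorithms and their guarantees, Section~\ref{sec:case} examines three examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\subsection{Notation}
Vector norms are Euclidean unless indicated, $\|x\|_\Lambda^2=x^\top\Lambda x$, and $\cB_t$ is the closed ball of radius $t$ around the origin. The Pontryagin difference is $\ominus$. For $\cY=[y_{\min},y_{\max}]$ we write $\cY^t=\cY\ominus\cB_t$. For $\mathcal A\subset\mathbb R^j$, the set $\mathcal A[t]$ consists of the points of $\mathbb C^j$ at distance less than $t$ from $\mathcal A$. Optimisers are selected by fixed measurable rules.

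\section{Problem statement}
\label{sec:problem}
Consider the family of networks
\begin{equation}
\label{eq:sys}
x_{k+1}=\phi(\omega,x_k,u_k),\qquad y_k=\psi(\omega,x_k),\qquad k=1,2,\dots,
\end{equation}
with weights $\omega\in\Omega$, hidden state $x_k\in\cX$, input $u_k\in\cU$, and scalar output. The architecture $(\phi,\psi)$ and the three sets are known. A \emph{model} is a pair $\vt=(\omega,x_1)\in\Omega\times\cX$, and $y_k(\vt)$ denotes its output under the applied inputs.

The plant output $y_k^\star$ is a fixed but unknown function of $k$ and $u_1,\dots,u_{k-1}$. For some unknown model $\vt^\star=(\omega^\star,x_1^\star)$ and a known $\zeta\ge0$, it satisfies
\begin{equation}
\label{eq:mismatch}
|y_k^\star-y_k(\vt^\star)|\le\zeta\quad\text{for all $k$ and all input sequences in $\cU$.}
\end{equation}
Before choosing $u_k$, the controller measures only $\tilde y_k=y_k^\star+\eta_k$. The noise is conditionally $\sigma$-subGaussian: $\mathbb E[e^{t\eta_k}\mid\text{past}]\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$, with $\sigma>0$ known. The setting of~\cite{boca} is the case in which $\zeta=0$, the state is known, $\phi$ does not depend on $\omega$, and $\psi=\theta^\top x$ with $\omega=\theta$.

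\begin{assumption}
\label{as:analytic}
The sets $\Omega$, $\cX$, $\cU$ are compact subsets of Euclidean spaces, and $\cU$ is convex with non-empty interior. The maps $\phi$ and $\psi$ are real-analytic on neighbourhoods of $\Omega\times\cX\times\cU$ and $\Omega\times\cX$, and $\phi(\Omega\times\cX\times\cU)\subseteq\cX$.
\end{assumption}

The controller minimises stage costs $\mathcal L_k(y_k^\star)$, known over the prediction horizon, subject to $\mathbb P(y_k^\star\in\cY\ \forall k)\ge1-\delta$. We pursue two objectives:
\begin{itemize}
\item Objective 1: using safe experiments only, learn the response of the plant to every input sequence;
\item Objective 2: plan near-optimally at all but a bounded number of time steps, however the costs vary.
\end{itemize}

\section{Safe active learning of the whole network}
\label{sec:learning}
This section addresses Objective 1. Section~\ref{sub:excitation} introduces the experiments, and Section~\ref{sub:confidence} the confidence sets computed from them.

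\subsection{Small-signal excitation}
\label{sub:excitation}
We use a stability property of the kind studied for RNNs in~\cite{bonassi}, and one safe operating point.

\begin{assumption}
\label{as:stable}
The set $\cX$ is convex with non-empty interior. There are $M\ge1$ and $\lambda\in(0,1)$ such that any two trajectories of~\eqref{eq:sys} in $\cX$ with the same weights and inputs satisfy $\|x_{1+j}-x'_{1+j}\|\le M\lambda^j\|x_1-x_1'\|$ for all $j\geq0$.
\end{assumption}

\begin{assumption}
\label{as:safe}
An input $\bar u$, a closed ball $\cV\subseteq\cU$ of positive radius centred at $\bar u$, and an integer $m\ge1$ are known such that
\begin{enumerate}
\item for every model, $y_k(\vt)\in\cY^\zeta$ whenever $k>m$ and $u_{k-m},\dots,u_{k-1}\in\cV$;
\item $\vt^\star$ belongs to the compact set $\Theta_0$ of models whose outputs $y_1,\dots,y_m$ under the constant input $\bar u$ lie in $\cY^\zeta$.
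\end{enumerate}
\end{assumption}

The ball $\cV$ may be arbitrarily small. Call a sequence $v_1,v_2,\dots$ in $\cV$ \emph{rich} if, for every $\ell$ and every non-empty relatively open $\cO\subseteq\cV^\ell$, the indices $i$ with $(v_i,\dots,v_{i-\ell+1})\in\cO$ have positive lower density. Independent uniform samples from $\cV$ are almost surely rich, by the law of large numbers applied to disjoint blocks and a countable base of open sets. We fix one rich sequence $v$.

Except in Theorem~\ref{th:2} and its proof, constants depend only on $\phi,\psi,\Omega,\cX,\cU,\cV,v$, and $\sigma$. In particular, they do not depend on the plant, the costs, the horizon, $\epsilon$, $\delta$, or $\zeta$. The value of $c$ may change from line to line.

Let $\cZ$ be the set of input histories $z=(z_1,z_2,\dots)$ with entries in $\cU$, the most recent input first. By Assumption~\ref{as:stable}, the output reached by applying $z_\ell,\dots,z_1$ converges as $\ell\to\infty$ to a limit $f(\omega,z)$ that is independent of the initial state. For the same reason,
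\begin{equation}
\label{eq:transient}
|y_k(\vt)-f(\omega,z^k)|\le c\lambda^k,\qquad z^k=(u_{k-1},\dots,u_1,\bar u,\bar u,\dots).
\end{equation}
We compare two networks through their largest disagreement on any history, safe or not:
\[
D(\omega,\omega')=\sup_{z\in\cZ}|f(\omega,z)-f(\omega',z)|.
\]

\begin{lemma}
\label{le:pe}
Let Assumptions~\ref{as:analytic} and~\ref{as:stable} hold. There are $\kappa>0$ and $N_0$ such that, for all $\omega,\omega'\in\Omega$, $z\in\cZ$, and $N\ge N_0$,
\begin{equation}
\label{eq:pe}
\frac1N\sum_{i=1}^N\big|f(\omega,(v_i,\dots,v_1,z))-f(\omega',(v_i,\dots,v_1,z))\big|^2\ \ge\ \kappa\,D(\omega,\omega')^2 .
\end{equation}
\end{lemma}

Compactness alone does not give~\eqref{eq:pe}, because both sides tend to zero near every pair of equivalent networks. The lemma says that they do so at the same order, even where neurons merge or disconnect.

\subsection{Confidence sets}
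\label{sub:confidence}
\emph{Experiment} $n=1,2,\dots$ applies $v_1,\dots,v_{2^n}$ consecutively. Its starting time $\tau_n$ may depend on past data, and no reset is required. Given a tolerance $\epsilon\in(0,1]$ and $\delta\in(0,1)$, let
\[
n_\epsilon=\lceil\log_2\epsilon^{-2}\rceil,\qquad \delta_n=\frac{\delta}{9(1+|n-n_\epsilon|)^2},\qquad b_n=\log\frac2{\delta_n}.
\]
Starting from any $\hat\vt_0\in\Theta_0$, after experiment $n$ we compute
\begin{subequations}
\label{eq:update}
\begin{align}
S_n(\vt)&=\sum_{k=\tau_n+1}^{\tau_n+2^n}(\tilde y_k-y_k(\vt))^2,\qquad \hat\vt_n\in\arg\min_{\vt\in\Theta_0}S_n(\vt),\\
\Theta_n&=\big\{\vt\in\Theta_{n-1}\mid S_n(\vt)\le S_n(\hat\vt_{n-1})+4\sigma^2b_n+2^{n+1}\zeta^2\big\}.
\end{align}
\end{subequations}
This is the split likelihood-ratio construction of~\cite{wasserman}, enlarged to allow for the mismatch. It does not involve $\kappa$. We define the uncertainty $W_n$ as the supremum of $|y_k(\vt)-y_k(\vt')|$ over $\vt,\vt'\in\Theta_n$, all $k\ge2^n$, and all input sequences in $\cU$.

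\begin{lemma}
\label{le:conf}
Let Assumptions~\ref{as:analytic}--\ref{as:safe} hold. There is a constant $c_1$ such that, for any causal choice of the starting times and of the inputs between experiments, with probability at least $1-\delta$ every experiment $n$ that is performed gives
\begin{equation}
\label{eq:conf}
\vt^\star\in\Theta_n,\qquad W_n\le c_1\big(\sqrt{b_n/2^n}+\zeta\big).
\end{equation}
\end{lemma}

Thus small inputs suffice for Objective 1. It remains to decide when to use them.

\section{Goal-oriented safe active learning with bounded total exploration}
\label{sec:goal}
This section addresses Objective 2. We define the two control problems, describe the algorithm, and state its guarantees. We then return to last-layer learning.

\subsection{Pessimistic and optimistic control problems}
\begin{assumption}
\label{as:lip}
Every $\mathcal L_k:\mathbb R\to\mathbb R$ is $L$-Lipschitz.
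\end{assumption}

Fix a horizon $H\ge2$. A \emph{plan} is a sequence $\mathbf u\in\cU^H$, understood to be followed by $\bar u$. If it is started at time $k$, after the inputs applied so far, it produces at time $k+h$ the model output $y_{h|k}(\vt,\mathbf u)$ and the plant output $y^\star_{h|k}(\mathbf u)$. Let
\[
\cU_k^t(\vt)=\{\mathbf u\in\cU^H\mid y_{h|k}(\vt,\mathbf u)\in\cY^t,\ 1\le h\le H+m\},\qquad
J_k(\vt,\mathbf u)=\sum_{h=1}^{H-1}\mathcal L_{k+h}(y_{h|k}(\vt,\mathbf u)).
\]
The constraints with $h\ge H$ act as the terminal constraint. The cost is that of~\cite{boca} without the term $h=0$, which no plan can influence. Replacing model outputs by plant outputs defines $\cU_k^{\star,t}$ and $J_k^\star(\mathbf u)$.

With $\Theta_n$ the current confidence set and $\cU_k^{\rp}=\bigcap_{\vt\in\Theta_n}\cU_k^\zeta(\vt)$, the two problems are
\begin{align}
J_k^{\rp}&=\min_{\mathbf u\in\cU_k^{\rp}}\ \max_{\vt\in\Theta_n}J_k(\vt,\mathbf u),\label{eq:pess}\\
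J_k^{\ro}&=\min\big\{J_k(\vt,\mathbf u)\mid\vt\in\Theta_n,\ \mathbf u\in\cU_k^{3\epsilon/2}(\vt)\cup\cU_k^{\rp}\big\}.\label{eq:opt}
\end{align}
Their feasible sets are compact. A minimiser of~\eqref{eq:pess} is denoted by $\mathbf u_k^{\rp}$.

\subsection{Algorithm description}
Algorithm~\ref{algo} uses the cost-gap test of~\cite{sagedynx,boca}. If the gap is small, it takes one receding-horizon step. Otherwise, it completes the pessimistic plan, holds $\bar u$ for $m$ steps, and performs the next experiment. The counter $n$ is never reset, so each experiment is twice as long as the preceding one. Should $\Theta_n$ become empty, which has probability at most $\delta$, the input is held at $\bar u$ from then on.

\begin{algorithm}[ht]
\caption{Safe active learning for a fully unknown RNN}
\label{algo}
\begin{algorithmic}[1]
\State $k\gets1$, $n\gets0$
\Loop
\State Solve~\eqref{eq:pess} and~\eqref{eq:opt} with $\Theta_n$
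\If{$J_k^{\rp}-J_k^{\ro}>L\epsilon H$} \Comment{Exploration phase}
\State Apply the $H$ inputs of $\mathbf u_k^{\rp}$, then $\bar u$ for $m$ steps
\State $n\gets n+1$; perform experiment $n$ and compute~\eqref{eq:update}
\State $k\gets k+H+m+2^n$
\Else \Comment{Goal-reaching step}
\State Apply the first input of $\mathbf u_k^{\rp}$; $k\gets k+1$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}
\begin{theorem}
\label{th:1}
Let Assumptions~\ref{as:analytic}--\ref{as:lip} hold. There is a constant $c_2$ such that, for all $H\ge2$, $\delta\in(0,1)$, and $\epsilon\in(0,1]$ with $\epsilon\ge2\zeta$, Algorithm~\ref{algo} has the following properties with probability at least $1-\delta$, where
\[
N^\star=c_2\,\epsilon^{-2}\log(2/\delta).
\]
\begin{enumerate}
\item Recursive feasibility: problems~\eqref{eq:pess} and~\eqref{eq:opt} are feasible whenever they are posed.
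\item Safety: $u_k\in\cU$ and $y_k^\star\in\cY$ for all $k$.
\item Bounded total exploration: if $\epsilon\ge c_2\zeta$, the entire run contains at most $\log_2N^\star$ exploration phases, and together they last at most $2N^\star+(H+m)\log_2N^\star$ steps.
\item Close-to-optimal performance: at every goal-reaching step,
\begin{equation}
\label{eq:near}
J_k^\star(\mathbf u_k^{\rp})\le\inf_{\mathbf u\in\cU_k^{\star,2\epsilon}}J_k^\star(\mathbf u)+2L\epsilon H.
\end{equation}
\end{enumerate}
\end{theorem}

The output margin $2\epsilon$ and the slack $2L\epsilon H$ are those of~\cite{boca}, and the input set of the benchmark is no longer tightened. If $\zeta=0$, every $\epsilon\in(0,1]$ is allowed.

As in~\cite{boca}, inequality~\eqref{eq:near} concerns planned costs. Since $N^\star$ does not depend on $H$, one can also bound the incurred cost over arbitrarily long periods.

\begin{corollary}
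\label{co:1}
Under the hypotheses of Theorem~\ref{th:1}, let $\epsilon\ge c_2\zeta$ and $T\ge1$. Hold $\bar u$ for $m$ steps, and then perform consecutive experiments until $W_n\le\epsilon$. From then on, apply an infinite input sequence that minimises the worst-case cost over $\Theta_n$ of the next $T$ outputs, subject to keeping the outputs of all models in $\Theta_n$ in $\cY^\zeta$ forever. With probability at least $1-\delta$:
\begin{enumerate}
\item the experiments last at most $2N^\star$ steps, and $y_k^\star\in\cY$ for all $k$;
\item the cost incurred on those $T$ outputs exceeds by at most $2L\epsilon T$ that of any continuation which keeps the plant output in $\cY^{2\epsilon}$ forever.
\end{enumerate}
\end{corollary}

\subsection{Last-layer learning without stability}
Consider now the setting of~\cite{boca}. The map $\phi(x,u)$ and the state are known, $y_k^\star=\theta^{\star\top}x_k$, and $\|\theta^\star-\bar\theta_0\|_{\Lambda_0}^2\le C$ with $\bar\theta_0$, $\Lambda_0\succ0$, and $C$ known. A collection of samples $(x,\tilde y)$ defines the ellipsoid $\|\theta-\bar\theta\|_\Lambda\le\sigma\beta$, where
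\begin{equation}
\label{eq:bll}
\Lambda=\Lambda_0+\sum xx^\top,\qquad\bar\theta=\Lambda^{-1}\Big(\Lambda_0\bar\theta_0+\sum x\tilde y\Big),\qquad
\beta=\sqrt{\log\frac{4\det\Lambda}{\delta^2\det\Lambda_0}}+\frac{\sqrt C}{\sigma}.
\end{equation}
If each sample is selected before its noise is drawn, then $\theta^\star$ lies in all the successive ellipsoids with probability at least $1-\delta/2$; see \cite[Theorem~2]{abbasi} and \cite[Lemma~1]{boca}.

We run~\eqref{eq:bll} both on all samples and on a list of \emph{stored} samples, one per exploration phase. Selecting samples prevents $\beta$ from growing with time, an idea used for linear bandits in~\cite{he}. Let $\mathcal C_k$ be the intersection of the prior ellipsoid with all ellipsoids of both kinds up to time $k$, and let
\[
\cX_k^{\rp}=\{x\in\cX\mid\theta^\top x\in\cY\ \ \forall\theta\in\mathcal C_k\}.
\]
This set contains the pessimistic set of~\cite{boca} at confidence level $\delta/2$. The terminal conditions are taken from \cite[Assumption~2]{boca}.

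\begin{assumption}
\label{as:terminal}
There are compact sets $\mathbb X_k\subseteq\cX_k^{\rp}$, known at time $k$, with $x_1\in\mathbb X_1$ and $\mathbb X_k\subseteq\mathbb X_{k+1}$. For each $x\in\mathbb X_k$, some input $u_f(x)\in\cU\ominus\cB_{2\epsilon}$ gives $\phi(x,u_f(x))\in\mathbb X_k\ominus\cB_{2\epsilon}$.
\end{assumption}

Let $\chi_h(x,\mathbf u)$ be the state reached from $x$ after the first $h$ inputs of $\mathbf u\in\cU^H$. Let $G$ be a Lipschitz constant of $\chi_1,\dots,\chi_H$ in $\mathbf u$, uniform over $\cX$. Let $B$ bound $\|\theta\|$ on the prior ellipsoid, and set $\rho=\epsilon/\max\{1,G,GB\}$. Writing $\chi_h$ for $\chi_h(x_k,\mathbf u)$, define
\begin{align*}
\cP_k&=\{\mathbf u\in\cU^H\mid\chi_h\in\cX_k^{\rp}\text{ for }1\le h<H,\ \ \chi_H\in\mathbb X_k\},\\
\mathcal Q_k(\theta)&=\{\mathbf u\in(\cU\ominus\cB_{2\epsilon})^H\mid\theta^\top\chi_h\in\cY^{2\epsilon}\text{ for }1\le h<H,\ \ \chi_H\in\mathbb X_k\ominus\cB_{2\epsilon}\}.
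\end{align*}
The set $\mathcal Q_k(\theta^\star)$ contains the benchmark set of~\cite{boca}.

The \emph{last-layer variant} of Algorithm~\ref{algo} replaces $\Theta_n$, $\cU_k^{\rp}$, and $\cU_k^{3\epsilon/2}(\vt)$ in~\eqref{eq:pess}--\eqref{eq:opt} by $\mathcal C_k$, $\cP_k\ominus\cB_\rho$, and $\mathcal Q_k(\theta)$. Its exploration phase maximises $\|\chi_h(x_k,\mathbf u)\|_{\Lambda^{-1}}$ over $1\le h<H$ and $\mathbf u\in\mathbf u_k^{\rp}+\cB_\rho$, with $\Lambda$ built from the stored samples. It then applies the $H$ inputs of the maximiser and stores the sample taken at time $k+h$.

\begin{theorem}
\label{th:2}
In the last-layer setting, let Assumptions~\ref{as:analytic}, \ref{as:lip}, and~\ref{as:terminal} hold, with $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There are $c_3$ and $p$, depending only on $\phi,\cX,\cU,H,\sigma$, and the prior, such that with probability at least $1-\delta$ the last-layer variant satisfies:
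\begin{enumerate}
\item all its optimisation problems are feasible;
\item $x_k\in\cX$, $u_k\in\cU$, and $y_k^\star\in\cY$ for all $k$;
\item the entire run contains at most $c_3\epsilon^{-p}\log^2(2/\delta)$ exploration steps;
\item at every other step, $J_k(\theta^\star,\mathbf u_k^{\rp})\le\inf_{\mathbf u\in\mathcal Q_k(\theta^\star)}J_k(\theta^\star,\mathbf u)+L\epsilon H$.
\end{enumerate}
\end{theorem}

\section{Case studies}
\label{sec:case}
The following examples are analytical. The first checks our assumptions for the architecture used in~\cite{boca}, and the other two show the limits of what can be proved.

\subsection{Gated recurrent units}
A gated recurrent unit has an affine output and the dynamics
\[
x^+=a\circ x+(1-a)\circ\tanh(W_ru+U_r(a'\circ x)+b_r),
\]
where $\circ$ is the element-wise product, and the gates $a$ and $a'$ are the sigmoids of $W_zu+U_zx+b_z$ and $W_fu+U_fx+b_f$. This map is analytic and leaves $\cX=[-1,1]^{n_x}$ invariant. Let $\Omega$ be any compact set of weights on which
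\[
\gamma=\|U_r\|_\infty\big(1+\tfrac14\|U_f\|_\infty\big)+2\|U_z\|_\infty<1,
\]
a condition of the type given in~\cite{bonassi}. By the chain rule, row $i$ of $\partial x^+/\partial x$ has absolute sum at most $a_i+(1-a_i)\gamma$. By compactness this is uniformly smaller than one, so Assumption~\ref{as:stable} holds.

Suppose also that $\bar u$ is interior to $\cU$, and that its equilibrium output is interior to $\cY^\zeta$ for every $\omega\in\Omega$. Contraction and uniform continuity then give $m$ and $\cV$ as in Assumption~\ref{as:safe}, whose second part holds if $x_1^\star$ is close enough to the equilibrium. Theorem~\ref{th:1} therefore applies with all weight matrices and biases unknown.

\subsection{Optimality of the exploration rate}
Take $x_{k+1}=\tanh u_k$ and $y_k^\star=\theta x_k$, with $\Omega=\cX=\cU=[-1,1]$ and $x_1=0$. Let $\cY=[-2,2]$, $\mathcal L_k(y)=y$, $L=1$, $H=2$, and let the noise be independent $\mathcal N(0,\sigma^2)$. Assumptions~\ref{as:analytic}--\ref{as:lip} hold with $\zeta=0$. Call step $k$ \emph{bad} if $u_k$ is not the first input of any plan that meets the bound~\eqref{eq:near}.

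\begin{proposition}
\label{pr:lower}
Let $\epsilon\le1/6$ and $\delta<1/4$. If, for every $\theta\in\Omega$, a controller makes at most $N$ bad steps with probability at least $1-\delta$, then
\[
N\ge\frac{\sigma^2}{144\,\epsilon^2}\log\frac1{4\delta}.
\]
\end{proposition}

\subsection{A network that cannot be explored safely}
Let $s$ be continuous and non-decreasing, with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$. It may be a difference of two rectified linear units, or a $C^\infty$ function. Take
\[
x_{k+1}=(s(u_k-1),s(u_k-2)),\quad x_1=0,\quad\cU=[-1,4],\quad\cX=[-1,1]^2,\quad\cY=[-1,1],
\]
with $\mathcal L_k(y)=\min\{y,0\}$ and $\eta_k=0$. The last layer is either $\theta^{\mathrm a}=(2,-5/2)$ or $\theta^{\mathrm b}=(2,0)$. For $\theta^{\mathrm a}$, the constant input $3$ is safe with margin $1/2$ and costs $-1/2$ per step.

\begin{proposition}
\label{pr:counter}
A controller that is safe for $\theta^{\mathrm b}$ with probability at least $1-\delta$ incurs, for $\theta^{\mathrm a}$, cost zero at every step with probability at least $1-\delta$. Moreover, for $H=2$ and all small $\epsilon$, there are a prior and a terminal set for which the hypotheses of \cite[Theorem~1]{boca} hold, but its claims (1) and (3) do not both hold.
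\end{proposition}

The termination proof in~\cite{boca} chooses an optimistic, non-pessimistic plan arbitrarily close to the pessimistic set. Such a plan need not exist when the optimistic set is disconnected, as it becomes here.

\section{Conclusion}
\label{sec:conclusion}
For analytic, incrementally stable RNNs, safe and close-to-optimal predictive control is possible without knowing the recurrent weights or the hidden state. The total exploration is $O(\epsilon^{-2}\log(1/\delta))$, and this rate cannot be improved. For last-layer learning, a polynomial bound holds without stability. Explicit constants for particular architectures, tractable relaxations of~\eqref{eq:pess}--\eqref{eq:opt}, and the best exponent in Theorem~\ref{th:2} are left open.

\appendices
\section{Proofs}

\subsection{Auxiliary results}
We use two classical facts about holomorphic germs at a point $w_0\in\mathbb C^d$ \cite[Section~6.3]{hormander}. First, their ring is Noetherian. Second, its ideals are closed: if holomorphic functions converge uniformly on a fixed neighbourhood of $w_0$ and their germs lie in an ideal, then so does the germ of the limit. The next lemma is a form of the Bautin ideal argument~\cite{yomdin}.

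\begin{lemma}
\label{le:dom}
Let $\cO\subset\mathbb C^d$ be bounded and open, let $\mathcal K\subset\cO$ be compact, and let $\cH$ be the Hilbert space of square-integrable holomorphic functions on $\cO$. Let $\cE$ be the closed linear span of a non-empty family $\mathcal G\subseteq\cH$.
\begin{enumerate}
\item[(a)] There are $g_1,\dots,g_r\in\mathcal G$ and $A>0$ such that
\[
|g(w)|\le A\|g\|_{\cH}\max_{i\le r}|g_i(w)|\qquad\text{for all }g\in\cE,\ w\in\mathcal K.
\]
\item[(b)] Let $\mathcal T\subset\mathbb R^j$ be compact and convex, and let $F$ be bounded and holomorphic on $\cO\times\mathcal T[t_0]$ for some $t_0>0$. If $F(\cdot,t)\in\cE$ for all $t$ in some non-empty open subset of $\mathbb R^j$ contained in $\mathcal T$, then the same holds for all $t\in\mathcal T$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (a) Fix $w_0\in\mathcal K$. The ideal generated by the germs of $\mathcal G$ at $w_0$ is generated by finitely many of them, say $g_1,\dots,g_r$. Convergence in $\cH$ implies locally uniform convergence, so the germ of every $g\in\cE$ lies in this ideal. Thus, near $w_0$, $g$ is a combination of the $g_i$ with bounded coefficients. It follows that $\cE$ is the union of the closed sets
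\[
\cE_j=\big\{g\in\cE\ \big|\ |g(w)|\le j\max_i|g_i(w)|\text{ for all $w\in\cO$ with }\|w-w_0\|<1/j\big\},\qquad j=1,2,\dots
\]
By Baire's theorem, some $\cE_j$ contains a closed ball of $\cE$, with centre $g_0$ and radius $t>0$. Writing $g=(g_0+g)-g_0$ for $\|g\|_\cH=t$ gives the inequality near $w_0$ with $A=2j/t$. Cover $\mathcal K$ by finitely many such neighbourhoods, collect their generators, and take the largest constant.

(b) Let $g'\in\cH$ be orthogonal to $\cE$. The function $t\mapsto\int_\cO F(w,t)\overline{g'(w)}\,dw$ is holomorphic, hence real-analytic on the connected interior of $\mathcal T$. It vanishes on an open subset, hence on that interior, and by continuity on $\mathcal T$. Therefore $F(\cdot,t)\in(\cE^\perp)^\perp=\cE$. \hfill$\square$

\begin{lemma}
\label{le:ext}
Under Assumptions~\ref{as:analytic} and~\ref{as:stable}, there is $t'>0$ such that $f$ extends to a bounded function of $\omega\in\Omega[t']$ and of histories with entries in $\cU[t']$. The extension is jointly holomorphic in $\omega$ and any finitely many entries, and continuous in the history for the product topology.
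\end{lemma}

\textit{Proof.} Choose $P$ with $M\lambda^P\le1/4$, and let $\Phi(\omega,x,\mathbf u)$ be the $P$-step state map. It is real-analytic near $\Omega\times\cX\times\cU^P$. Since $\cX$ is the closure of its interior, Assumption~\ref{as:stable} gives $\|\partial_x\Phi\|\le1/4$ on that set. By compactness, there is $t>0$ such that $\Phi$ and $\psi$ extend holomorphically to $\Omega[t]\times\cX[t]\times\cU[t]^P$, with bounded values and derivatives, and with $\|\partial_x\Phi\|\le1/2$. Choose $t'\in(0,t)$ such that $\Phi$ maps $\Omega[t']\times\cX\times\cU[t']^P$ into $\cX[t/4]$.

The set $\cX[t]$ is convex. For $\omega\in\Omega[t']$ and $\mathbf u\in\cU[t']^P$, the map $\Phi(\omega,\cdot,\mathbf u)$ is therefore $1/2$-Lipschitz on $\cX[t]$ and sends it into $\cX[3t/4]$. Start from a fixed point of the set $\cX$ and apply $z_{jP},\dots,z_1$. The resulting states for $j$ and $j+1$ differ by at most $2^{-j}\operatorname{diam}\cX[t]$. Hence the corresponding outputs converge uniformly in $(\omega,z)$. Each is holomorphic in $\omega$ and in the finitely many entries on which it depends, so the limit has the stated properties. \hfill$\square$

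\subsection{Proof of Lemma~\ref{le:pe}}
Take $\cO=\Omega[t']^2$ and $\mathcal K=\Omega^2$. For $w=(\omega,\omega')$, let $g_z(w)=f(\omega,z)-f(\omega',z)$. By Lemma~\ref{le:ext} and dominated convergence, $z\mapsto g_z$ is continuous from $\cZ$ to $\cH$, and $\|g_z\|_\cH\le R$ for some $R>0$.

Let $\cE$ be the closed span of those $g_z$ whose history has all entries in $\cV$. Lemma~\ref{le:dom}(b), with $\mathcal T=\cU^\ell$, shows that $g_z\in\cE$ for every history of the form $(z_1,\dots,z_\ell,\bar u,\bar u,\dots)$. These are dense in $\cZ$, so $g_z\in\cE$ for all $z\in\cZ$.

Lemma~\ref{le:dom}(a) provides histories $z^{(1)},\dots,z^{(r)}$ with entries in $\cV$. With $\mu(w)=\max_i|g_{z^{(i)}}(w)|$, we have for all $w\in\Omega^2$ and $g\in\cE$
\begin{equation}
\label{eq:dom}
|g(w)|\le A\|g\|_\cH\,\mu(w),\qquad \mu(w)\le D(w)\le AR\,\mu(w).
\end{equation}

By continuity, there are $\ell$ and non-empty relatively open sets $\cO_1,\dots,\cO_r\subseteq\cV^\ell$ such that $\|g_z-g_{z^{(i)}}\|_\cH\le1/(2A)$ for every $z\in\cZ$ with $(z_1,\dots,z_\ell)\in\cO_i$. Given $w$, choose $i$ attaining $\mu(w)$. For every such $z$, applying~\eqref{eq:dom} to $g_z-g_{z^{(i)}}$ gives
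\[
|g_z(w)|\ge\mu(w)-\tfrac12\mu(w)\ge\frac{D(w)}{2AR}.
\]
Since $v$ is rich, there are $\kappa'>0$ and $N_0$ such that, for $N\ge N_0$, each of the $r$ sets contains $(v_j,\dots,v_{j-\ell+1})$ for at least $\kappa'N$ indices $j\in[\ell,N]$. This proves~\eqref{eq:pe} with $\kappa=\kappa'/(2AR)^2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:conf}}
Fix $n$, write $N=2^n$, and condition on the past at $\tau_n<\infty$. Sums run over $k=\tau_n+1,\dots,\tau_n+N$. The histories $z^k$, the estimate $\hat\vt_{n-1}$, and the functions $\Delta_k(\vt)=y_k(\vt)-y_k(\vt^\star)$ are then fixed.

\textit{Noise bounds.} We claim that each of the following fails with conditional probability at most $\delta_n$:
\begin{align}
&\textstyle\sum_k\big(2\eta_k\Delta_k(\hat\vt_{n-1})-\tfrac12\Delta_k(\hat\vt_{n-1})^2\big)\le4\sigma^2b_n,\label{eq:e1}\\
&\textstyle\big\|\sum_k\eta_kg_{z^k}\big\|_\cH^2\le4\sigma^2R^2Nb_n,\label{eq:e2}\\
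&|\eta_{\tau_n+i}|\le\sigma\sqrt{2(b_n+i)}\quad\text{for }1\le i\le N.\label{eq:e3}
\end{align}
For~\eqref{eq:e1}, divide the left side by $4\sigma^2$. Its exponential then has expectation at most one by the subGaussian property, and Markov's inequality applies. For~\eqref{eq:e3}, a union bound gives $\sum_{i\ge1}2e^{-b_n-i}\le\delta_n$.

For~\eqref{eq:e2}, regard the real span of the $N$ vectors $g_{z^k}$ as a Euclidean space, with the real part of the inner product of $\cH$. Let $\Gamma$ be an independent standard Gaussian vector in it, and put $Z=\sum_k\eta_kg_{z^k}$ and $\alpha=1/(2\sigma^2R^2N)$. The subGaussian property and Jensen's inequality give
\[
\mathbb E\,e^{\alpha\|Z\|^2/2}=\mathbb E\,e^{\sqrt\alpha\langle\Gamma,Z\rangle}
\le\mathbb E\,e^{\frac{\alpha\sigma^2}2\sum_k\langle\Gamma,g_{z^k}\rangle^2}
\le\frac1N\sum_k\mathbb E\,e^{\langle\Gamma,g_{z^k}\rangle^2/(4R^2)}\le\sqrt2 .
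\]
Hence~\eqref{eq:e2} fails with probability at most $\sqrt2e^{-b_n}\le\delta_n$. Since $3\sum_n\delta_n\le\delta$, all three bounds hold for all experiments with probability at least $1-\delta$. We work on this event.

\textit{Validity.} Let $d_k=y_k^\star-y_k(\vt^\star)$. Then $S_n(\vt)-S_n(\vt^\star)=\sum_k(\Delta_k^2-2(\eta_k+d_k)\Delta_k)$, and $|2d_k\Delta_k|\le\Delta_k^2/2+2\zeta^2$ by~\eqref{eq:mismatch}. Therefore
\begin{equation}
\label{eq:sandwich}
\tfrac12\sum_k\Delta_k^2-2N\zeta^2\ \le\ S_n(\vt)-S_n(\vt^\star)+2\sum_k\eta_k\Delta_k\ \le\ \tfrac32\sum_k\Delta_k^2+2N\zeta^2.
\end{equation}
The left inequality at $\vt=\hat\vt_{n-1}$ and~\eqref{eq:e1} give $S_n(\vt^\star)\le S_n(\hat\vt_{n-1})+4\sigma^2b_n+2N\zeta^2$. By induction, $\vt^\star\in\Theta_n$.

\textit{Width.} For a model $\vt=(\omega,x_1)$, write $D_\vt=D(\omega,\omega^\star)$. By~\eqref{eq:transient}, $\Delta_k(\vt)=g_{z^k}(\omega,\omega^\star)+e_k(\vt)$ with $|e_k(\vt)|\le c\lambda^k$. Lemma~\ref{le:pe} yields
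\[
\tfrac\kappa2ND_\vt^2-c\le\sum_k\Delta_k(\vt)^2\le2ND_\vt^2+c,
\]
where the constant also covers $N<N_0$, because $D$ is bounded. Next apply~\eqref{eq:dom} to $Z\in\cE$, using~\eqref{eq:e2}, and bound $\sum_k\eta_ke_k$ by~\eqref{eq:e3}. Since $b_n\ge1$, we get, simultaneously for all models,
\[
\Big|\sum_k\eta_k\Delta_k(\vt)\Big|\le2A\sigma R\sqrt{Nb_n}\,D_\vt+c\sqrt{b_n}\le\tfrac\kappa{16}ND_\vt^2+c\,b_n.
\]
With $r_n^2=b_n/N+\zeta^2$, inequality~\eqref{eq:sandwich} now gives
\begin{equation}
\label{eq:quadratic}
\tfrac\kappa8D_\vt^2-c\,r_n^2\ \le\ \frac{S_n(\vt)-S_n(\vt^\star)}N\ \le\ c\,(D_\vt^2+r_n^2).
\end{equation}

As $S_n(\hat\vt_n)\le S_n(\vt^\star)$, the left inequality implies $D_{\hat\vt_n}\le cr_n$. We also have $D_{\hat\vt_{n-1}}\le cr_n$. For $n\ge2$ this follows from the preceding experiment and $b_{n-1}\le b_n+2\log2$, and for $n=1$ from $r_1^2\ge1/2$.

Let $\vt\in\Theta_n$. By~\eqref{eq:update} and the right inequality of~\eqref{eq:quadratic} at $\hat\vt_{n-1}$, we have $S_n(\vt)-S_n(\vt^\star)\le cNr_n^2$. The left inequality then gives $D_\vt\le cr_n$. Finally, \eqref{eq:transient} and the triangle inequality give $W_n\le cr_n+c\lambda^N$. Since $\lambda^N\le cN^{-1/2}$, this proves~\eqref{eq:conf}. \hfill$\square$

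\subsection{Proofs of Theorem~\ref{th:1} and Corollary~\ref{co:1}}
We work on the event of Lemma~\ref{le:conf}, so $\vt^\star\in\Theta_n$ throughout.

(1) \textit{Recursive feasibility.} It suffices to show that $\cU_k^{\rp}\ne\emptyset$. At $k=1$, the constant plan $\bar u$ belongs to it by Assumption~\ref{as:safe} and the definition of $\Theta_0$. The same plan is feasible after an exploration phase, because the last $m$ inputs lie in $\cV$. After a goal-reaching step, shift the previous plan and append $\bar u$. The only new constraint concerns an output preceded by $m$ inputs equal to $\bar u$, and it holds by Assumption~\ref{as:safe}.

(2) \textit{Safety.} All applied inputs lie in $\cU$, and $y_1(\vt^\star)\in\cY^\zeta$. Every later output is either constrained by a pessimistic plan or preceded by $m$ inputs in $\cV$. In both cases $y_k(\vt^\star)\in\cY^\zeta$, so $y_k^\star\in\cY$ by~\eqref{eq:mismatch}.

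(3) \textit{Bounded total exploration.} Suppose that experiment $n$ is the latest one and that $W_n\le\epsilon$. The current time is then $k\ge2^n$. Let $(\vt^{\ro},\mathbf u^{\ro})$ solve~\eqref{eq:opt}. If $\mathbf u^{\ro}\in\cU_k^{3\epsilon/2}(\vt^{\ro})$, the predicted outputs of all models in $\Theta_n$ lie in $\cY^{\epsilon/2}\subseteq\cY^\zeta$. Thus $\mathbf u^{\ro}\in\cU_k^{\rp}$ in either case allowed by~\eqref{eq:opt}, and
\[
J_k^{\rp}\le\max_{\vt\in\Theta_n}J_k(\vt,\mathbf u^{\ro})\le J_k^{\ro}+L\epsilon H.
\]
Hence no further exploration phase ever begins.

Take $c_2\ge2c_1$, so that $c_1\zeta\le\epsilon/2$. By~\eqref{eq:conf}, experiment $n=n_\epsilon+j$ with $j\ge1$ gives $W_n\le\epsilon$ if
\[
2^j\ge4c_1^2\big(\log(18/\delta)+2\log(1+j)\big).
\]
For all $j$ above a constant, $2^{j-1}\ge8c_1^2\log(1+j)$. So the condition holds for some $j$ with $2^j\le c\log(2/\delta)$. Since $2^{n_\epsilon}\le2\epsilon^{-2}$, the index $n^\star=n_\epsilon+j$ satisfies $2^{n^\star}\le N^\star$ once $c_2$ is large enough. There are at most $n^\star$ phases, and their total length is at most
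\[
\sum_{n=1}^{n^\star}(H+m+2^n)\le(H+m)\log_2N^\star+2N^\star.
\]

(4) \textit{Close-to-optimal performance.} Let $\mathbf u\in\cU_k^{\star,2\epsilon}$. As $\zeta\le\epsilon/2$, we have $\mathbf u\in\cU_k^{3\epsilon/2}(\vt^\star)$, and so $J_k^{\ro}\le J_k(\vt^\star,\mathbf u)\le J_k^\star(\mathbf u)+L\zeta H$. At a goal-reaching step,
\[
J_k^\star(\mathbf u_k^{\rp})\le J_k^{\rp}+L\zeta H\le J_k^{\ro}+L(\epsilon+\zeta)H\le J_k^\star(\mathbf u)+2L\epsilon H.
\]
This proves the theorem. \hfill$\square$

For Corollary~\ref{co:1}, the calculation in (3) shows that the experiments stop by index $n^\star$, so they last at most $2N^\star$ steps. The constant continuation $\bar u$ is feasible, and a minimiser exists by compactness in the product topology. Safety follows as in (2). Any continuation that keeps the plant output in $\cY^{2\epsilon}$ keeps the outputs of all models in $\Theta_n$ in $\cY^{\epsilon-\zeta}\subseteq\cY^\zeta$, so it is feasible. Its worst-case model cost exceeds its plant cost by at most $L(\epsilon+\zeta)T$. The plant cost of the minimiser exceeds its worst-case model cost by at most $L\zeta T$. The two terms sum to at most $2L\epsilon T$. \hfill$\square$

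\subsection{Proof of Theorem~\ref{th:2}}
Constants here may depend on the quantities listed in the theorem. We first prove a Bernstein-type inequality in the manner of~\cite{roytwarf,yomdin}: there are $c$ and $q$ such that, for all $a\in\mathbb R^{n_x}$, $x\in\cX$, $\mathbf u^0\in\cU^H$, $h\le H$, and $\rho\in(0,1]$,
\begin{equation}
\label{eq:remez}
\max_{\mathbf u\in\cU^H}|a^\top\chi_h(x,\mathbf u)|\le c\rho^{-q}\max_{\mathbf u\in\cU^H\cap(\mathbf u^0+\cB_\rho)}|a^\top\chi_h(x,\mathbf u)|.
\end{equation}
Fix $h$. By homogeneity, let $w=(a,x,\mathbf u^0)$ range over $\mathcal K=\cB_1\times\cX\times\cU^H$. The functions
\[
F_{\mathbf u}(w,t)=a^\top\chi_h\big(x,\mathbf u^0+t(\mathbf u-\mathbf u^0)\big),\qquad\mathbf u\in\cU^H,
\]
are holomorphic and uniformly bounded on $\cO\times[0,1][2t_0]$, for some $t_0>0$ and some bounded open $\cO\supset\mathcal K$. Expand $F_{\mathbf u}(w,t)=\sum_jF_{\mathbf u,j}(w)t^j$ at $t=0$. Cauchy's estimates give $\|F_{\mathbf u,j}\|_\cH\le ct_0^{-j}$. Hence $F_{\mathbf u}(\cdot,t)$ lies in the closed span of all these coefficients for $0<t<t_0$, and by Lemma~\ref{le:dom}(b) also for $t=1$.

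Lemma~\ref{le:dom}(a) gives finitely many pairs $(\mathbf u_i,j_i)$ such that, with $\mu(w)=\max_i|F_{\mathbf u_i,j_i}(w)|$,
\[
|F_{\mathbf u}(w,1)|\le c\mu(w),\qquad|F_{\mathbf u,j}(w)|\le ct_0^{-j}\mu(w)\qquad\text{for all $\mathbf u$, $j$, and }w\in\mathcal K.
\]
Let $q=\max_ij_i$, let $i$ attain $\mu(w)$, and let $0<\tau\le\min\{1,t_0/2\}$. By rescaling and equivalence of norms on polynomials, the degree-$q$ Taylor polynomial of $F_{\mathbf u_i}(w,\cdot)$ has maximum modulus at least $c'\tau^q\mu(w)$ on $[0,\tau]$, where $c'>0$ depends only on $q$. The remainder is at most $c\tau^{q+1}\mu(w)$ there. So for all $\tau$ up to some constant $\bar\tau\le1$,
\[
\max_{0\le t\le\tau}|F_{\mathbf u_i}(w,t)|\ge\tfrac12c'\tau^q\mu(w).
\]
Taking $\tau=\bar\tau\rho/(1+\operatorname{diam}\cU^H)$ proves~\eqref{eq:remez}. Maximising over $\|a\|_\Lambda\le1$ shows that~\eqref{eq:remez} also holds with $\|\chi_h\|_{\Lambda^{-1}}$ in place of $|a^\top\chi_h|$, for every $\Lambda\succ0$.

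We now work on the event that $\theta^\star\in\mathcal C_k$ for all $k$. It has probability at least $1-\delta$, since stored samples are selected before they are measured.

(1) \textit{Recursive feasibility.} A perturbation of a plan by $\mathbf e\in\cB_\rho$ moves each input and each predicted state by at most $\epsilon$. If $x_k\in\mathbb X_k$, the plan generated by $u_f$ therefore lies in $\cP_k\ominus\cB_\rho$. This covers $k=1$ and the end of each exploration phase.

After a goal-reaching step, shift $\mathbf u_k^{\rp}$ and append $u_f$ evaluated at its terminal state. Perturb the new plan by $\mathbf e=(e_0,\dots,e_{H-1})\in\cB_\rho$. Its first $H-1$ inputs and predicted states are the last $H-1$ of the plan $\mathbf u_k^{\rp}+(0,e_0,\dots,e_{H-2})\in\cP_k$. They therefore lie in $\cU$ and in $\cX_k^{\rp}\subseteq\cX_{k+1}^{\rp}$. By the margins in Assumption~\ref{as:terminal}, its last input lies in $\cU$ and its last state in $\mathbb X_k\subseteq\mathbb X_{k+1}$. So the new plan belongs to $\cP_{k+1}\ominus\cB_\rho$.

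(2) \textit{Safety.} Every applied input comes from a plan in some $\cP_k$. Its states lie in $\cX_k^{\rp}$, and $\theta^\star\in\mathcal C_k$. The initial state lies in $\mathbb X_1\subseteq\cX_1^{\rp}$.

(3) \textit{Bounded total exploration.} Let $\Lambda$ and $\beta$ refer to the stored samples. Suppose that $\sigma\beta\|\chi_h(x_k,\mathbf u)\|_{\Lambda^{-1}}\le\epsilon/2$ for all $\mathbf u\in\cU^H$ and $1\le h<H$. Then any two parameters in $\mathcal C_k$ give predictions within $\epsilon$ of each other. A perturbation in $\cB_\rho$ changes a prediction by at most $BG\rho\le\epsilon$. Hence $\mathcal Q_k(\theta)\subseteq\cP_k\ominus\cB_\rho$ for all $\theta\in\mathcal C_k$, and $J_k^{\rp}\le J_k^{\ro}+L\epsilon H$ as before.

The supposition therefore fails whenever exploration starts. By~\eqref{eq:remez} and the choice of $\rho$, the state $x$ that is then stored satisfies $\|x\|_{\Lambda^{-1}}\ge\epsilon^{q+1}/(c\beta)$. Storing it multiplies $\det\Lambda$ by $1+\|x\|_{\Lambda^{-1}}^2$. Let $\Lambda_n$ and $\beta_n$ be the values after $n$ phases. Since $\beta_n$ is non-decreasing and $\cX$ is bounded,
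\[
n\log\Big(1+\frac{\epsilon^{2q+2}}{c\beta_n^2}\Big)\le\log\frac{\det\Lambda_n}{\det\Lambda_0}\le c\log(2+n),\qquad\beta_n^2\le c\log(2+n)\log(2/\delta).
\]
Using $\log(1+t)\ge\frac12\min\{t,1\}$, we obtain $n\le c\epsilon^{-2q-2}\log(2/\delta)\log^2(2+n)$. As $\log^2(2+n)\le c\sqrt n$ for $n\ge1$, it follows that $n\le c\epsilon^{-4q-4}\log^2(2/\delta)$. Each phase lasts $H$ steps, so the claim holds with $p=4q+4$.

(4) \textit{Close-to-optimal performance.} At a goal-reaching step, every $\mathbf u\in\mathcal Q_k(\theta^\star)$ satisfies $J_k(\theta^\star,\mathbf u_k^{\rp})\le J_k^{\rp}\le J_k^{\ro}+L\epsilon H\le J_k(\theta^\star,\mathbf u)+L\epsilon H$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:lower}}
We may take $N$ to be an integer. Let $\mathbb P_\pm$ be the laws of the first $2N+1$ measurements and inputs for $\theta=\pm6\epsilon$. All plans belong to $\cU_k^{\star,2\epsilon}$, and the optimal cost is $-6\epsilon\tanh1<-4\epsilon=-2L\epsilon H$. So a step with $u_k\ge0$ is bad for $\theta=6\epsilon$, and a step with $u_k<0$ is bad for $\theta=-6\epsilon$.

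Let $E$ be the event that a majority of $u_1,\dots,u_{2N+1}$ are negative. Then $\mathbb P_+(E^c)\le\delta$ and $\mathbb P_-(E)\le\delta$. The first measurement has the same law in both cases, and each later conditional mean differs by at most $12\epsilon$. By the chain rule, $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le144N\epsilon^2/\sigma^2$. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{lattimore} states that $\mathbb P_+(E^c)+\mathbb P_-(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)}$, which gives the claim. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:counter}}
An input $u<2$ gives the same non-negative output for both plants. An input $u\ge2$ gives the unsafe output $2$ for $\theta^{\mathrm b}$. The probability of ever applying an input $u\ge2$ is therefore the same for both plants, and it is at most $\delta$. This proves the first statement.

For the second, we use the definitions and the algorithm of~\cite{boca}. Take $\theta^\star=\theta^{\mathrm a}$, $\sigma=L=1$, $\bar\theta_0=0$, $\Lambda_0=I$, and $C=11$, so that $\beta_0=\sqrt{2\log(1/\delta)}+\sqrt{11}$. Let $\mathbb X_k=\cB_{1/\beta_0}$, $u_f=0$, and $\epsilon\le\min\{1/10,1/(2\beta_0)\}$. The assumptions on the prior, the terminal set, and the cost then hold.

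Both $\theta^{\mathrm a}$ and $\theta^{\mathrm b}$ satisfy the prior bound. As long as all inputs are below $2$, both fit the noise-free data exactly, and so both satisfy all confidence bounds. Consequently, no pessimistic plan contains an input $u\ge2$, and by induction none is ever applied. Every visited or pessimistically planned state thus has the form $(t,0)$ with $t\ge0$, and the posterior mean output at such a state is non-negative.

This has two consequences. The stage cost vanishes on the feasible set of the exploration problem, so its minimisers do not depend on the penalty weight, and the exact-penalty assumption holds. Also, $J_k^{\rp}\ge0$.

Whenever the optimistic problem is feasible, the current state meets its constraint. The plan $(3,0)$ with parameter $\theta^{\mathrm a}$ is then feasible for it and has cost $-1/2$. Thus $J_k^{\rp}-J_k^{\ro}\ge1/2>4\epsilon=2L\epsilon H$. Either the optimistic problem becomes infeasible, or the first exploration phase never ends. \hfill$\square$

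\end{document}
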